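\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{On the optimal coupling of Dirichlet-driven\\ stick-breaking processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nonparametric priors can be compared by constructing them on one probability space and measuring the discrepancy between the resulting random measures. The answer depends on the construction. We study the best possible answer for Dirichlet-driven stick-breaking processes with $Be(1,\theta)$ length variables, which run from the geometric process at $\beta=0$ to the Dirichlet process at $\beta=\infty$. For a common $\theta$ and a common diffuse base measure, the least expected total variation distance between the members $\beta$ and $\beta'$ is, up to universal constant factors,
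\[
\frac{\theta}{1+\theta}\left|\sqrt{\frac1{1+\theta}+\frac1{1+\beta}}-\sqrt{\frac1{1+\theta}+\frac1{1+\beta'}}\right|.
\]
In particular, the distance to the Dirichlet process has order $\beta^{-1/2}$ for $1\le\beta\le\theta$ and order $\sqrt\theta/\beta$ for $1\le\theta\le\beta$. We also find a coupling that minimises the expected Kullback-Leibler divergence of the Dirichlet process from the geometric process with the same $\theta$. It reduces the known value $\theta/(\theta+1)$ by at most a factor of four, and the ratio of the two values tends to $\pi^2/12$ as $\theta\to0$ and to $\log2$ as $\theta\to\infty$.
\end{abstract}

\section{Introduction}

The stick-breaking construction allows a modeller to move beyond the Dirichlet process \citep{Fer,Set} by changing the joint law of a single sequence of length variables. \citet{GM} took these variables to be exchangeable. In their main example the variables have $Be(1,\theta)$ marginals and are sampled from a second Dirichlet process, with concentration $\beta$. The resulting prior converges weakly to the geometric process of \citet{FMW} as $\beta\to0$, and to the Dirichlet process as $\beta\to\infty$. Since the extra parameter makes inference harder, one would like to know how much it changes the prior.

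\citet{PDM} approached this question through a specific coupling, in which the two random measures share their locations and their first length variable. They showed that the expected Kullback-Leibler divergence of the Dirichlet process from the geometric process is then $\theta/(\theta+1)$. They bounded the corresponding expectation for $\beta>\theta+1$, and conjectured that it never exceeds $\theta/(\theta+1)$. Assuming the conjecture, they obtained the bound $\sqrt{\theta/(2(\theta+1))}$ on the expected total variation distance. A specific coupling, however, can only show that two priors are close. To show that they differ, one must rule out every coupling.

Optimal couplings of priors have been studied in other settings. \citet{Ngu} and \citet{CL24} computed Wasserstein distances between priors whose weights have the same law and whose base measures differ, and \citet{CL23} bounded transport distances between completely random measures through their L\'evy intensities. The lower bounds by mean measures given in the last two papers vanish here, because all our priors have the same mean. Total variation estimates are also known for finite approximations of a prior \citep{NHMMB,MMNR}. We are not aware of an earlier bound from below, valid for all couplings, for the family of \citet{GM}.

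In this paper we determine the least expected total variation distance between any two members of that family with the same $\theta$ and base measure, up to constants that depend on no parameter. The square root in the bound of \citet{PDM} can be removed without assuming their conjecture, and the resulting order cannot be improved. At the Dirichlet end of the family the rate changes when $\beta$ is comparable to $\theta$. Section~\ref{prelim} fixes the notation. Section~\ref{secKL} solves the Kullback-Leibler coupling problem for the two extreme processes, Section~\ref{secTV} treats the whole family, and Section~\ref{disc} discusses the scope of the results. Proofs are in the supplementary material.

\section{Preliminaries}\label{prelim}

\subsection{Stick-breaking processes}

Given length variables $v_1,v_2,\ldots\in[0,1]$, put
\[
R_0=1,\qquad R_n=\prod_{j\le n}(1-v_j),\qquad w_n=v_nR_{n-1}.
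\]
The associated stick-breaking process is $\sum_nw_n\delta_{z_n}$, where the locations $z_n$ are independent of the weights and iid from a diffuse law $P_0$ on a Polish space. The same $P_0$ is used throughout.

Fix $\theta>0$ and let $\nu_0=Be(1,\theta)$. For $0<\beta<\infty$, the Dirichlet-driven process $P_\beta$ has length variables that are iid from $\nu$ given $\nu\sim\mathrm{DP}(\beta,\nu_0)$. Equivalently \citep{BM}, $v_1\sim\nu_0$ and
\begin{equation}\label{urn}
v_{n+1}\mid v_1,\ldots,v_n\sim\frac{\beta\nu_0+\sum_{i\le n}\delta_{v_i}}{\beta+n}.
\end{equation}
We include the geometric process, in which all $v_n$ equal one $v\sim\nu_0$, as the case $\beta=0$. The Dirichlet process, in which the $v_n$ are iid from $\nu_0$, is the case $\beta=\infty$. We write $\E_\beta$ for expectation under the parameter $\beta$, and set
\[
\kappa=1+\theta,\qquad \rho=\frac1{1+\theta},\qquad\tau=\frac1{1+\beta},\qquad\sigma=\sqrt{\rho+\tau}.
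\]
Thus $\rho$ is the tie probability of the Dirichlet process and $\tau$ is the tie probability of the length variables. The values at $\beta'$ are denoted by $\tau'$ and $\sigma'$.

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{Total variation distance and couplings}

Let $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and let $\KL(P\|Q)$ be the Kullback-Leibler divergence. Pinsker's inequality states that $\KL\ge2\,\TV^2$. Our main object is
\[
W_\theta(\beta,\beta')=\inf\E[\TV(P,Q)],
\]
where the infimum runs over all joint laws of random measures $P$ and $Q$ whose marginals are the priors with parameters $(\beta,\theta)$ and $(\beta',\theta)$. A coupling may match the atoms in any order.

Let $\Delta$ be the set of probability vectors on $\mathbb N$, with the metric $\TV(w,w')=\frac12\sum_n|w_n-w_n'|$. Lipschitz constants refer to this metric. We call $f:\Delta\to\mathbb R$ symmetric if $f(w)=f(w^\downarrow)$, where $w^\downarrow$ is the decreasing rearrangement. For instance, if $\phi(0)=0$ and $\phi'$ takes values in an interval of length $L$, then $\sum_n\phi(w_n)$ is symmetric and $L$-Lipschitz.

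\begin{Lemma}\label{dual}
With $f$ ranging over $1$-Lipschitz functions of the weights,
\[
\sup_{f\text{ symmetric}}|\E_\beta f-\E_{\beta'}f|\le W_\theta(\beta,\beta')\le\sup_f|\E_\beta f-\E_{\beta'}f|.
\]
\end{Lemma}

The first inequality holds because decreasing rearrangement contracts $\ell^1$ distances. By Kantorovich-Rubinstein duality \citep[Remark 6.5]{Vil}, the last supremum is the least value of $\E[\TV(w,w')]$ over couplings of the weights. Attaching common locations gives the second inequality.

\section{Optimal Kullback-Leibler coupling of the Dirichlet and the geometric process}\label{secKL}

In this section $P$ is a Dirichlet process with concentration $\theta$ and weights $w$, and $P'$ is a geometric process with length variable $v\sim Be(1,\theta)$. The coupling problem depends on $P$ only through
\[
A=\sum_{n\ge1}(n-1)w_n^\downarrow=\sum_{i<j}\min(w_i,w_j).
\]
This is the mean number of wrong guesses made when a draw from $P$ is guessed in the best order. Its link with entropy and geometric distributions goes back to \citet{Mas}.

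\begin{Lemma}\label{guess}
Every coupling of $P$ and $P'$ satisfies
\[
\E[\KL(P\|P')]\ge\E[-A\log(1-v)],
\]
with equality if, for each $n$, the $n$th largest atoms of $P$ and $P'$ have the same location. Moreover,
\[
\E(A)=\theta\log2,\qquad\Var(A)\le2\theta,\qquad\E(A^2)\le0.58\,\theta(\theta+1).
\]
\end{Lemma}

In the uncoupled scenario of \citet{PDM}, where $v$ is independent of $w$ and the atoms are matched in stick-breaking order, the expected divergence is $1$ for every $\theta$. By Lemma~\ref{guess}, the best matching lowers it to exactly $\log2$, again for every $\theta$. It remains to optimise the dependence between $v$ and $w$.

\begin{Theo}\label{thKL}
Let $K(\theta)$ be the infimum of $\E[\KL(P\|P')]$ over all couplings, and let $\Lambda(p)=-\int_0^p\log(1-t)\,dt$. Then
\begin{equation}\label{Kformula}
K(\theta)=\frac1\theta\int_0^\infty\Lambda\big(\Pro(A>x)\big)\,dx.
\end{equation}
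The infimum is attained by matching the atoms by rank and making $A$ and $v$ countermonotone. For every $\theta>0$,
\[
\frac14\,\frac\theta{\theta+1}\le K(\theta)\le\min\left\{\frac\theta{\theta+1},\log2\right\}.
\]
In addition,
\[
\lim_{\theta\to0}\frac{K(\theta)}\theta=\frac{\pi^2}{12},\qquad\lim_{\theta\to\infty}K(\theta)=\log2.
\]
\end{Theo}

The upper bound $\theta/(\theta+1)$ is Lemma 3 of \citet{PDM}. The other statements, proved in Appendix~\ref{pf3}, show that their value can be lowered by about $18\%$ for small $\theta$ and by about $31\%$ for large $\theta$, and no further.

\section{Total variation distance for Dirichlet-driven length variables}\label{secTV}

\subsection{The distance between two members of the family}

We now let both parameters $\beta$ and $\beta'$ vary. Our main result expresses the order of the distance in terms of the tie probabilities.

\begin{Theo}\label{thTV}
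There are universal constants $c,C>0$ such that, for all $\theta>0$ and $\beta,\beta'\in[0,\infty]$,
\[
c(1-\rho)\left|\sqrt{\rho+\tau}-\sqrt{\rho+\tau'}\right|\le W_\theta(\beta,\beta')\le C(1-\rho)\left|\sqrt{\rho+\tau}-\sqrt{\rho+\tau'}\right|.
\]
In particular, the distances to the geometric and to the Dirichlet process satisfy
\begin{align}
W_\theta(\beta,0)&\asymp\frac\theta{1+\theta}\,\frac\beta{1+\beta},\label{togeo}\\
W_\theta(\beta,\infty)&\asymp\frac\theta{1+\theta}\,\min\left\{\frac1{\sqrt{1+\beta}},\frac{\sqrt{1+\theta}}{1+\beta}\right\}.\label{todp}
\end{align}
\end{Theo}

Equations \eqref{togeo} and \eqref{todp} give sharp rates, in the metric $W_\theta$, for the two limits found by \citet{GM}. For small $\theta$ the whole family has diameter of order $\theta$, whereas Pinsker's inequality gives only $\sqrt\theta$. The next result shows that a better estimate of the expected divergence could not have removed this loss.

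\begin{Cor}\label{corKL}
For $\theta>0$ and $1\le\beta\le\infty$, every coupling of $P_\beta$ with the geometric process $P'$ of the same $\theta$ satisfies
\[
\E[\KL(P_\beta\|P')]\ge c\,\frac\theta{\theta+1}.
\]
\end{Cor}

For $\beta\ge2(\theta+1)$, the bound in Theorem 3 of \citet{PDM} is at most $4\theta/(\theta+1)$. In that range it is therefore optimal among all couplings, up to a constant factor.

\subsection{Sensitivity to the concentration parameter}

Theorem~\ref{thTV} follows from four lemmas on the map $\beta\mapsto\E_\beta f$, all proved in Appendix~\ref{pf4}. The first gives the upper bound and comes from differentiating the urn \eqref{urn}.

\begin{Lemma}\label{upper}
For every $1$-Lipschitz $f$ and all $\beta,\beta'\in[0,\infty]$,
\[
|\E_\beta f-\E_{\beta'}f|\le C(1-\rho)|\sigma-\sigma'|.
\]
\end{Lemma}

For the lower bound we differentiate the law of $\nu$ instead. The second formula below is a differential counterpart of the theorem of \citet{LP} that Dirichlet means decrease in convex order as the concentration grows.

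\begin{Lemma}\label{heat}
Let $0<\beta<\infty$, let $\nu\sim\mathrm{DP}(\beta,\nu_0)$ and $X\sim\nu_0$ be independent, and put $\lambda_u=(1-u)\nu+u\delta_X$. For a bounded measurable function $F$ of finitely many length variables, let $g_F(u)$ be its expectation when these variables are conditionally iid from $\lambda_u$. Then
\[
\partial_\beta\E_\beta F=\int_0^1\frac{g_F(u)-g_F(0)}u(1-u)^\beta\,du=-\int_0^1g_F''(u)\,k_\beta(u)\,du,
\]
where $k_\beta(u)=u\int_u^1t^{-1}(1-t)^\beta\,dt$.
\end{Lemma}

The test functions are built from
\[
S(w)=\sum_nw_n^2,\qquad T_\alpha(w)=\frac1\alpha\sum_n(1-e^{-\alpha w_n}).
\]
Both are symmetric, $S$ is $2$-Lipschitz and $T_\alpha$ is $1$-Lipschitz. Given the weights, $\alpha T_\alpha$ is the expected number of clusters in a sample of Poisson$(\alpha)$ size. When $\theta$ or $\beta$ is bounded, the means of these statistics separate the priors.

\begin{Lemma}\label{means}
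For each $B\ge1$ there is $c_B>0$ with the following property. If $0\le\beta<\beta'\le\infty$ and $\min(\theta,\beta)\le B$, then some symmetric $1$-Lipschitz $f$ satisfies
\[
\E_\beta f-\E_{\beta'}f\ge c_B(1-\rho)(\tau-\tau').
\]
\end{Lemma}

When both parameters are large, Theorem~\ref{thTV} requires the larger quantity $(\tau-\tau')/\sigma$. We obtain it from the spread of $T_\kappa$. Informally, $T_\kappa$ has variance of order $\rho$ under the Dirichlet process, and the randomness of $\nu$ adds a variance of order $\tau$. This is the origin of $\sqrt{\rho+\tau}$.

\begin{Lemma}\label{spread}
There is a universal $\epsilon_0\in(0,1)$ with the following property. Suppose that $\beta<\beta'\le\infty$ and $\sigma\le\epsilon_0^2$, and let $s=\sigma/\epsilon_0$. Then the symmetric $1$-Lipschitz function $f=\sqrt{s^2+(T_\kappa-\E_\infty T_\kappa)^2}$ satisfies
\[
\E_\beta f-\E_{\beta'}f\ge c\,\frac{\tau-\tau'}\sigma.
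\]
\end{Lemma}

\section{Discussion}\label{disc}

For fixed $\theta$, the Dirichlet-driven family is, up to bounded distortion, an interval of length $\theta/(1+\theta)$, and $\sqrt{\rho+\tau}$ is a natural coordinate on it. The largest number of its members that are pairwise more than $\epsilon$ apart thus has order $1+\theta/((1+\theta)\epsilon)$. This strengthens the conclusion of \citet{PDM} that $\beta$ matters little when $\theta$ is small, and it supplies a converse. For $\theta\ge1$ and small $\epsilon$, the value of $\beta$ needed to come within $\epsilon$ of the Dirichlet process has order $\min\{\epsilon^{-2},\sqrt\theta/\epsilon\}$.

The constants in Theorem~\ref{thTV} are not explicit, and the theorem compares priors with the same $\theta$. Its lower bound concerns the random measures themselves; mixing with a smooth kernel may bring them closer. The conjecture of \citet{PDM} is about their particular coupling, and we neither use nor settle it. A natural next case is that of Markov length variables \citep{GLMP}, to which Lemma~\ref{heat} does not apply.

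\newpage
\section*{Supplementary material}
\appendix

\section{Auxiliary formulas}\label{aux}

We write $\lambda(\varphi)=\int\varphi\,d\lambda$. Throughout, $\nu\sim\mathrm{DP}(\beta,\nu_0)$ and $m=\nu(x)$ is its mean.

\paragraph{Standard facts.} We use the following properties of Dirichlet processes \citep{Fer,Set,Pit}. A gamma process $\Gamma$ with finite parameter measure $\mu$ satisfies $\E e^{-\Gamma(\varphi)}=e^{-\mu(\log(1+\varphi))}$ for $\varphi\ge0$. Its total mass is gamma distributed with shape $\mu(1)$. This mass is independent of the normalised measure, which is a Dirichlet process with parameter measure $\mu$. If $U\sim Be(1,\beta)$, $X\sim\nu_0$ and $\nu$ are independent, then
\begin{equation}\label{fixed}
(1-U)\nu+U\delta_X\sim\mathrm{DP}(\beta,\nu_0).
\end{equation}
Finally, a size-biased weight of the Dirichlet process has law $\nu_0$, that is,
\begin{equation}\label{sizebias}
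\E_\infty\sum_nw_n\varphi(w_n)=\nu_0(\varphi)\qquad(\varphi\ge0).
\end{equation}

\paragraph{Changing the length variables.} Two sequences of length variables with weights $w,w'\in\Delta$ satisfy
\begin{equation}\label{sens}
\TV(w,w')\le\sum_kR_{k-1}|v_k-v_k'|.
\end{equation}
To see this, take iid uniform variables $U_k$. The first $k$ with $U_k\le v_k$ has law $w$, and the first with $U_k\le v_k'$ has law $w'$. If these indices differ and $k$ is the smaller one, then $U_j>v_j$ for all $j<k$ and $U_k$ lies between $v_k$ and $v_k'$. A union bound gives \eqref{sens}.

For a $1$-Lipschitz $f$, let $f_N=f(w_1,\ldots,w_N,R_N,0,\ldots)$, which amounts to setting $v_{N+1}=1$. Then $f_N$ is $1$-Lipschitz, depends only on $v_1,\ldots,v_N$, and satisfies $|f-f_N|\le R_N$.

\paragraph{Moments of the mean.} Jensen's inequality gives
\begin{equation}\label{mom1}
\E m^{-1/2}\le\nu_0(x^{-1/2})\le C\sqrt\kappa,\qquad \E_\beta R_n=\E(1-m)^n\le\frac\theta{\theta+n}.
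\end{equation}
The bound on $\E_\beta R_n$ also holds for $\beta\in\{0,\infty\}$. For $\beta\ge20$ we have the stronger estimates
\begin{equation}\label{mom2}
\E(m^{-8}\mid v_1)\le C\kappa^8,\qquad\E_\beta R_n\le C(1+n\rho)^{-8}.
\end{equation}
Indeed, let $I_2=[\rho/2,1]$. Then $m\ge\rho\,\nu(I_2)/2$ and $\nu_0(I_2)\ge(1-\rho/2)^\kappa\ge1/2$. Given $v_1$, the variable $\nu(I_2)$ is $Be(p,\beta+1-p)$ with $p\ge\beta/2$. Its moment of order $-8$ is
\[
\prod_{k=1}^8\frac{\beta+1-k}{p-k}\le10^8.
\]
This proves the first estimate. The second follows from $(1-m)^n\le\min\{1,8!\,(nm)^{-8}\}$.

\paragraph{Ratios of means.} The next identity uses the gamma process argument familiar from the theory of Dirichlet means \citep[see][for that theory]{CR}. Let $a,b$ be positive functions on $(0,1]$ such that $b$ and $a/b$ are bounded and nondecreasing. Put $b_t=b/(1+tb)$ and $\Psi(t)=\nu_0(\log(1+tb))$. Let $\pi_t$ be the probability measure proportional to $b_t\,d\nu_0$, and let $V(t)$ be the covariance of $a/b$ and $b_t$ under $\pi_t$. Both functions are nondecreasing, so $V\ge0$. We claim that
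\begin{equation}\label{ratio}
\E\frac{\nu(a)}{\nu(b)}=\frac{\nu_0(a)}{\nu_0(b)}-\int_0^\infty V(t)e^{-\beta\Psi(t)}\,dt.
\end{equation}
If $\Gamma$ has parameter $\beta\nu_0$, the left side equals
\[
\int_0^\infty\E\big[\Gamma(a)e^{-t\Gamma(b)}\big]dt=\int_0^\infty\pi_t(a/b)\,\beta\Psi'(t)e^{-\beta\Psi(t)}\,dt.
\]
Since $\partial_t\log b_t=-b_t$, we have $\partial_t\pi_t(a/b)=-V(t)$. Integration by parts gives \eqref{ratio}.

\section{Proofs of main results}

\subsection{Proofs of section 3}\label{pf3}

\begin{proof}[Proof of Lemma~\ref{guess}]
By \eqref{sizebias}, the entropy $\mathrm{Ent}(w)=-\sum_nw_n\log w_n$ has the finite mean $\E(-\log v)$. If $\KL(P\|P')<\infty$, then every atom of $P$ is an atom of $P'$. Say that the atom of weight $w_n$ is the $\iota(n)$th largest atom of $P'$. Then
\[
\KL(P\|P')=-\mathrm{Ent}(w)-\log v-\log(1-v)\sum_n(\iota(n)-1)w_n.
\]
As $\iota$ is injective, the last sum is at least $A$, with equality when the atoms are matched by rank. The first two terms cancel in expectation, which proves the first claim.

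For the moments, let $\{x_i\}$ be the jumps of a gamma process with parameter $\theta P_0$. They form a Poisson process of intensity $\theta M$, where $M(dx)=x^{-1}e^{-x}dx$. Their sum $G$ is gamma with shape $\theta$ and independent of $A$, and $GA=\sum_{i<j}x_i\wedge x_j$. Write $l=\log2$. The substitution $(x,y)=(tu,t(1-u))$ gives
\[
\iint(x\wedge y)\,M(dx)M(dy)=2l,\qquad\iint(x\wedge y)^2M(dx)M(dy)=2l-1.
\]
Hence $\theta\,\E(A)=\theta^2l$. The function $\varphi(x)=\int(x\wedge y)M(dy)$ is at most $1$, so $M(\varphi^2)\le M(\varphi)=2l$. Expand $(GA)^2$ according to whether two pairs share zero, one or two points. The Poisson moment formula gives
\[
\theta(\theta+1)\E(A^2)=\theta^4l^2+\theta^3M(\varphi^2)+\theta^2\left(l-\tfrac12\right),
\]
and therefore
\[
\E(A^2)\le\frac\theta{\theta+1}\left(l^2\theta^2+2l\theta+l-\tfrac12\right).
\]
It follows that $\Var(A)\le2l\theta\le2\theta$. The bracket is at most $0.58(\theta+1)^2$, because the difference is at least $0.09\theta^2-0.23\theta+0.38>0$.
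\end{proof}

\begin{proof}[Proof of Theorem~\ref{thKL}]
The variable $\mathcal E=-\theta\log(1-v)$ is standard exponential. Any joint law of $A$ and $v$ can be realised with the atoms matched by rank. By Lemma~\ref{guess}, $\theta K(\theta)$ is thus the infimum of
\[
\E(A\mathcal E)=\int_0^\infty\E\big[\mathcal E\,\mathbf 1_{\{A>x\}}\big]dx.
\]
The integral of $\mathcal E$ over an event of probability $p$ is at least $\Lambda(p)$, with equality when the event consists of the smallest values of $\mathcal E$. The countermonotone coupling achieves equality for all $x$ at once. This proves \eqref{Kformula}.

Taking $A$ and $\mathcal E$ independent shows that $K(\theta)\le\log2$. The Cauchy-Schwarz inequality gives $\E(A\mathcal E)\ge\E(A)-\sqrt{\Var(A)}$ for every coupling. Thus $K(\theta)\ge\log2-\sqrt{2/\theta}$, which yields the limit at infinity.

Next, put $p(x)=\Pro(A>x)$ and $y=3\E(A^2)/(2\E(A))$. Then
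\[
\frac23\E(A)=\int_0^\infty p(x)\left(1-\frac xy\right)dx\le\int_0^yp(x)\left(1-\frac xy\right)dx\le\left(\frac y3\int_0^\infty p(x)^2dx\right)^{1/2}.
\]
Since $\Lambda(p)=\sum_{k\ge2}p^k/(k(k-1))$ lies between $p^2/2$ and $p^2$,
\[
K(\theta)\ge\frac{4\,\E(A)^3}{9\theta\,\E(A^2)}\ge\frac{4(\log2)^3}{9\times0.58}\,\frac\theta{\theta+1}\ge\frac14\,\frac\theta{\theta+1}.
\]

Finally, let $\theta\to0$ and put $A_0=v_1\wedge(1-v_1)$. From
\[
w_1\wedge w_2\le A\le w_1\wedge w_2+\sum_{n\ge3}(n-1)w_n
\]
we get $|A-A_0|\le2\sum_{n\ge2}R_n$, whose mean is at most $2\theta^2$. Also $\Pro(A_0>x)=(1-x)^\theta-x^\theta$ for $0<x<1/2$. By Markov's inequality, $p(x)/\theta$ tends to $\log((1-x)/x)$ for such $x$, and to zero for $x\ge1/2$.

To dominate the integrand, note that $A\le\sum_{n\ge1}R_n$, so $\E A^{1/4}\le\sum_{n\ge1}\E R_n^{1/4}=4\theta$. Hence $p(x)/\theta\le\min\{4x^{-1/4},x^{-1}\}$, which is square integrable. Dominated convergence in \eqref{Kformula} gives
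\[
\frac{K(\theta)}\theta\to\frac12\int_0^{1/2}\log^2\left(\frac{1-x}x\right)dx=\frac{\pi^2}{12}.\qedhere
\]
\end{proof}

\subsection{Proofs of section 4}\label{pf4}

\begin{proof}[Proof of Theorem~\ref{thTV}]
We may assume $\beta<\beta'$, so that
\begin{equation}\label{sig}
\frac{\tau-\tau'}{2\sigma}\le\sigma-\sigma'\le\frac{\tau-\tau'}\sigma.
\end{equation}
The upper bound follows from Lemmas~\ref{dual} and~\ref{upper}. If $\sigma\le\epsilon_0^2$, the lower bound follows from Lemmas~\ref{dual} and~\ref{spread}. Otherwise $\min(\theta,\beta)\le B:=2\epsilon_0^{-4}$, and Lemmas~\ref{dual} and~\ref{means} give
\[
W_\theta(\beta,\beta')\ge c_B(1-\rho)(\tau-\tau')\ge c_B\epsilon_0^2(1-\rho)(\sigma-\sigma').
\]
Equations \eqref{togeo} and \eqref{todp} follow from \eqref{sig} applied to the pairs $(0,\beta)$ and $(\beta,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corKL}]
For $\theta\ge1$, Pinsker's and Jensen's inequalities and \eqref{togeo} bound the expectation below by $2W_\theta(\beta,0)^2\ge c$.

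For $\theta\le1$, consider the event $\{1/3\le v_1\le1/2,\ v_2\ge2/3\}$. By \eqref{urn}, its probability is at least $(1-\tau)(\theta/6)(1/3)\ge\theta/36$. On this event $P_\beta$ has two weights of size at least $1/3$, whereas the second largest weight of $P'$ is $v(1-v)\le1/4$. Hence $\TV(P_\beta,P')\ge1/12$ with probability at least $\theta/36$, and Pinsker's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{upper}]
By \eqref{urn}, $\E_\beta f_N$ is a rational function of $\beta$ that is continuous on $[0,\infty]$. By \eqref{mom1}, it tends to $\E_\beta f$ as $N\to\infty$. Since $\partial_\beta\sigma=-\tau^2/(2\sigma)$, it suffices to prove that
\begin{equation}\label{goal}
D:=|\partial_\beta\E_\beta f_N|\le C(1-\rho)\tau^2/\sigma\qquad(0<\beta<\infty).
\end{equation}
Let $G_n(x)$ be the expectation of $f_N$ when the urn is continued from $(v_1,\ldots,v_n,x)$. Differentiating the kernels \eqref{urn} one at a time gives
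\begin{equation}\label{urnder}
\partial_\beta\E_\beta f_N=\sum_{n=1}^{N-1}\frac1{(\beta+n)^2}\,\E_\beta\Big[n\,\nu_0(G_n)-\sum_{i\le n}G_n(v_i)\Big].
\end{equation}

\emph{The case $\theta\le1$.} Here the right side of \eqref{goal} has order $\theta\tau^2$. The oscillation of $G_n$ is at most $R_n$, so $D\le\sum_nn(\beta+n)^{-2}\E_\beta R_n$. For $\beta\le20$, \eqref{mom1} gives $D\le\theta\sum_nn^{-2}$. For $\beta\ge20$, \eqref{mom2} gives
\[
D\le\beta^{-2}\sum_nn\,\E_\beta R_n=\beta^{-2}\,\E\big[(1-v_1)m^{-2}\big]\le C\theta\beta^{-2}.
\]
Both bounds imply \eqref{goal}.

\emph{The case $\theta\ge1$.} Given $v_1,\ldots,v_n$, let $\Gamma_n$ be a gamma process with parameter $\beta\nu_0+\sum_{i\le n}\delta_{v_i}$, and put $Y_n=\int y\,\Gamma_n(dy)$. The normalisation of $\Gamma_n$ is a draw from the posterior of $\nu$. Unconditionally, therefore, $Y_n$ is distributed as $m$ times an independent gamma variable of shape $\beta+n$.

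Let $\gamma$ be an independent standard exponential variable. The urn continued from $(v_1,\ldots,v_n,x)$ is an iid sample from the normalisation of $\Gamma_n+\gamma\delta_x$. Couple two values of $x$ by using the same $\Gamma_n$ and $\gamma$, choosing the same summand at each draw, and using the same draws from $\Gamma_n$. Summing the geometric series that arises in \eqref{sens} gives, for almost every $x$,
\[
|G_n'(x)|\le R_n\,\E\Big[1+\frac\gamma{\gamma x+Y_n}\,\Big|\,v_1,\ldots,v_n\Big].
\]
The same coupling shows that $G_n$ is $N$-Lipschitz on $[0,1]$. After integration by parts, the bracket in \eqref{urnder} becomes $-\int_0^1G_n'(x)Z_n(x)\,dx$, where
\[
Z_n(x)=\#\{i\le n:v_i>x\}-n(1-x)^\theta.
\]
The indicators counted here have pairwise correlation $\tau$, so $\E Z_n(x)^2\le n(\beta+n)\tau e^{-\theta x}$. The Cauchy-Schwarz inequality yields
\begin{equation}\label{master}
D\le\sum_{n\ge1}\frac{\sqrt{n\tau}}{(\beta+n)^{3/2}}\int_0^1e^{-\theta x/2}\,\Big\|R_n\Big(1+\frac\gamma{\gamma x+Y_n}\Big)\Big\|_2\,dx.
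\end{equation}

Suppose that $\beta\le20$, so that the right side of \eqref{goal} has order one. We use $\gamma/(\gamma x+Y_n)\le x^{-3/4}(\gamma/Y_n)^{1/4}$. By \eqref{mom1}, the norm in \eqref{master} is at most $(\theta/n)^{1/2}+Cx^{-3/4}(\theta/n)^{1/4}$. Hence
\[
D\le C\sum_nn^{-1}\big(n^{-1/2}+n^{-1/4}\big)\le C.
\]

Suppose now that $\beta\ge20$. By \eqref{mom2}, $\|R_n\|_4\le C(1+n\rho)^{-2}$ and $\|\gamma/Y_n\|_4\le C\kappa/(\beta+n)$. Thus
\[
D\le C\sqrt\tau\sum_{n\ge1}\frac{\sqrt n}{(\beta+n)^{3/2}(1+n\rho)^2}\Big(\rho+\frac1{\beta+n}\Big).
\]
If $\beta\ge\kappa$, this is at most $C\tau^2\rho\sum_n\sqrt n\,(1+n\rho)^{-2}\le C\tau^2/\sqrt\rho$, and $\sigma^2\le2\rho$. If $\beta\le\kappa$, then $\rho/(1+n\rho)\le1/(\beta+n)$. The bound is then at most $C\sqrt\tau\sum_n(\beta+n)^{-2}\le C\tau^{3/2}$, and $\sigma^2\le3\tau$. In either case \eqref{goal} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{heat}]
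Let $F$ depend on $N$ variables, and write $g=g_F$. Let $\nu'\sim\mathrm{DP}(\epsilon,\nu_0)$ and $U_\epsilon\sim Be(\epsilon,\beta)$ be independent of each other and of $\nu$. Adding independent gamma processes shows that $(1-U_\epsilon)\nu+U_\epsilon\nu'\sim\mathrm{DP}(\beta+\epsilon,\nu_0)$. Hence $\E_{\beta+\epsilon}F=\E g_\epsilon(U_\epsilon)$, where $g_\epsilon$ is defined like $g$ with $\nu'$ in place of $\delta_X$.

Both $g_\epsilon$ and $g$ are polynomials of degree at most $N$, and both equal $\E_\beta F$ at zero. As $\epsilon\to0$, $N$ draws from $\nu'$ all coincide with probability tending to one. Thus $g_\epsilon\to g$ uniformly on $[0,1]$, and hence coefficientwise. The density of $U_\epsilon$ is $(1+o(1))\,\epsilon u^{\epsilon-1}(1-u)^{\beta-1}$. With $q(u)=(g(u)-g(0))/u$, we obtain
\[
\partial_\beta\E_\beta F=\int_0^1q(u)(1-u)^{\beta-1}du.
\]
A right derivative suffices here, since $\E_\beta F$ is rational in $\beta$.

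By \eqref{fixed}, $\int_0^1uq(u)(1-u)^{\beta-1}du=0$. Subtracting this integral once gives the first formula. Subtracting it $\beta+1$ times gives
\[
\partial_\beta\E_\beta F=\int_0^1q(u)\,\frac d{du}\big[u(1-u)^\beta\big]du=-\int_0^1q'(u)\,u(1-u)^\beta du.
\]
Since $u^2q'(u)=\int_0^utg''(t)\,dt$, Fubini's theorem gives the second formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{means}]
The function $f$ will depend only on $\theta$ and $B$. By Lemma~\ref{upper}, we may therefore assume $0<\beta<\beta'<\infty$.

\emph{Step 1: the mean of $S$.} For length variables that are iid from $\lambda$, the mean of $S$ is $\bar S(\lambda)=\lambda(a)/\lambda(b)$, where $a(x)=x^2$ and $b(x)=x(2-x)$. By \eqref{ratio},
\[
\partial_\beta\E_\beta S=\int_0^\infty V(t)\Psi(t)e^{-\beta\Psi(t)}dt.
\]
Let $t\le\kappa$, $I_1=[\rho/8,\rho/4]$ and $I_2=[\rho/2,1]$. We have $\nu_0(I_1)\ge(1-\rho)/16$ and $\nu_0(I_2)\ge1/2$. On $I_1\cup I_2$ we have $b_t\ge\rho/9$, while $\nu_0(b_t)\le2\rho$. Hence $\pi_t\ge\nu_0/18$ on this set.

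From any point of $I_1$ to any point of $I_2$, the function $a/b$ increases by at least $\rho/8$. The function $b_t$ increases by at least $\rho/11$, because $b\le\rho/2$ on $I_1$ and $b\ge3\rho/4$ on $I_2$. Writing the covariance as a double integral of products of increments, we get
\[
V(t)\ge\pi_t(I_1)\pi_t(I_2)\rho^2/88\ge c\rho^2(1-\rho).
\]
Also $t\rho/6\le\frac12\log(1+t\rho/2)\le\Psi(t)\le2t\rho$. Therefore
\[
\partial_\beta\E_\beta S\ge c\rho(1-\rho)\int_0^1ye^{-2\beta y}dy\ge c\rho(1-\rho)\tau^2,
\]
and integration gives
\begin{equation}\label{tie}
\E_{\beta'}S-\E_\beta S\ge c\rho(1-\rho)(\tau-\tau').
\end{equation}
If $\theta\le B$, the function $f=-S/2$ proves the lemma.

\emph{Step 2: passing from $S$ to $T_\alpha$.} Now let $\theta>B$ and $\beta\le B$. Put $\alpha=\epsilon\kappa$ with $0<\epsilon\le1$, and let $Q=T_\alpha-1+\alpha S/2$. Taylor's formula gives $0\le Q\le\alpha^2\sum_nw_n^3/6$. We shall show that $\E_\beta Q$ varies slowly with $\beta$, using the notation of Lemma~\ref{heat}. The estimates on $g$ below hold for every finite positive concentration.

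Take length variables iid from $\nu$, and replace each by $X$ independently with probability $u$. By \eqref{sens}, the expected distance between the two weight sequences, given $\nu$ and $X$, is at most $\min\{1,u(1+X/m)\}$. By \eqref{mom1}, $\E\sqrt{X/m}\le C$. Hence every $1$-Lipschitz $\varphi$ satisfies
\begin{equation}\label{holder}
|g_\varphi(u)-g_\varphi(0)|\le C\sqrt u.
\end{equation}
This applies to the truncations $\varphi_N$ too. By dominated convergence, the first formula of Lemma~\ref{heat}, integrated over $[\beta,\beta']$, holds for every Lipschitz function, and in particular for $Q$.

Put $r(\lambda)=\lambda(x^3)/\lambda(x)$. For length variables iid from $\lambda$, the mean of $\sum_nw_n^3$ is $\lambda(x^3)/\lambda(1-(1-x)^3)\le r(\lambda)$. We have $r(\lambda_u)\le r(\nu)+r(\delta_X)$. Moreover $\E r(\delta_X)\le2\rho^2$, and \eqref{ratio} gives $\E r(\nu)\le r(\nu_0)\le6\rho^2$. Consequently
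\begin{equation}\label{Qsmall}
0\le g_Q(u)\le2\epsilon^2.
\end{equation}

Next, $S^2\le\sum_nw_n^3$ implies $\bar S(\lambda)^2\le r(\lambda)$, so $\|\bar S(\delta_X)-\bar S(\nu)\|_2\le C\rho$. We also have
\[
\bar S(\lambda_u)-\bar S(\nu)=\omega\,\big(\bar S(\delta_X)-\bar S(\nu)\big),\qquad\omega=\frac{u\,b(X)}{\lambda_u(b)}\in[0,1].
\]
For $u\le1/2$, $\omega\le4uX/m$. Thus $\E\omega^2\le\E\sqrt\omega\le C\sqrt u$ for all $u$, and $|g_S(u)-g_S(0)|\le C\rho u^{1/4}$. Combining this with \eqref{holder} for $T_\alpha$ and with \eqref{Qsmall},
\[
|g_Q(u)-g_Q(0)|\le C\min\{u^{1/4},\epsilon^2\}\le C\epsilon^{3/2}u^{1/16}.
\]
Lemma~\ref{heat}, together with \eqref{Qsmall} at $u=0$, now gives
\[
|\E_\beta Q-\E_{\beta'}Q|\le C\epsilon^{3/2}\min\{1,\beta'-\beta\}\le C(B+2)^2\epsilon^{3/2}(\tau-\tau').
\]
Since $1-\rho\ge1/2$, it follows from \eqref{tie} that
\[
\E_\beta T_\alpha-\E_{\beta'}T_\alpha\ge\big(c\epsilon-C(B+2)^2\epsilon^{3/2}\big)(\tau-\tau').
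\]
Choose $\epsilon$ small in terms of $B$ and take $f=T_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{spread}]
Write $T=T_\kappa$ and $f=h(T)$, where $h(t)=\sqrt{s^2+(t-\E_\infty T)^2}$. Until the last step, $s\in(0,1]$, $\theta\ge1$ and $20\le\beta<\infty$ are arbitrary.

\emph{Step 1: a formula for the difference.} The kernel $k_\beta$ has integral $1/(2(\beta+1)(\beta+2))$, and $k_\beta(u)\le(1-u)^{\beta+1}/(\beta+1)$. Let $U$ have density proportional to $k_\beta$, independently of $\nu$ and $X$. Let $\tilde\E$ denote expectation when the length variables are conditionally iid from $\lambda_U$. The density of $U$ is at most six times the $Be(1,\beta)$ density. By \eqref{fixed},
\begin{equation}\label{dom}
\tilde\E Z\le6\,\E_\beta Z
\end{equation}
for every nonnegative function $Z$ of the length variables.

Let $\partial_i$ denote differentiation in $v_i$, and let $w^{(i)}$ be the weights built from $v_{i+1},v_{i+2},\ldots$. Since $w_{i+k}=R_iw_k^{(i)}$,
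\begin{equation}\label{grad}
\partial_iT=R_{i-1}\Big(e^{-\kappa w_i}-\sum_kw_k^{(i)}e^{-\kappa R_iw_k^{(i)}}\Big).
\end{equation}
In particular $|\partial_iT|\le R_{i-1}$. For $i<j$, put $\Pi_{ij}=\prod_{l<j,\,l\ne i}(1-v_l)$. The function $\partial_jT$ depends on $v_i$ only through $R_{j-1}$. For any $y\ge0$, the derivative of $R\mapsto Re^{-yR}$ on $[0,\infty)$ lies in $[-1,1]$. Hence $|\partial_i\partial_jT|\le2\Pi_{ij}$. As $|h'|\le1$ and $0\le sh''\le1$,
\begin{equation}\label{hess}
s\,\partial_i\partial_jf=sh''(T)\,\partial_iT\,\partial_jT+sh'(T)\,\partial_i\partial_jT,\qquad s|\partial_i\partial_jf|\le3\Pi_{ij}.
\end{equation}

Let $H(x)=(\delta_X-\nu)((x,1])$, so that $|H|\le1$ and $\E|H(x)|\le2e^{-\theta x}$. By H\"older's inequality, \eqref{dom} and \eqref{mom2},
\begin{equation}\label{major}
\tilde\E\big[\Pi_{ij}|H(x)H(y)|\big]\le\|\Pi_{ij}\|_2\|H(x)\|_4\|H(y)\|_4\le C(1+j\rho)^{-4}e^{-\theta(x+y)/4}.
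\end{equation}
Let $v^{ij}$ be the sequence of length variables with $v_i$ replaced by $x$ and $v_j$ by $y$, and define
\[
J(\beta)=\sum_{i\ne j}\int_0^1\!\!\int_0^1\tilde\E\big[\partial_i\partial_jf(v^{ij})H(x)H(y)\big]dx\,dy.
\]
This converges absolutely by \eqref{hess} and \eqref{major}.

With $f_N$ in place of $f$, this expression equals $\E g_{f_N}''(U)$. To see this, differentiate the product measure $\lambda_u^{\otimes N}$ twice in $u$, and use $(\delta_X-\nu)(\varphi)=\int_0^1\varphi'H$ in each of the two selected coordinates. The bound in \eqref{hess} holds for $f_N$, and the derivatives of $f_N$ converge to those of $f$. Lemma~\ref{heat} and dominated convergence therefore give
\begin{equation}\label{diff}
\E_\beta f-\E_{\beta'}f=\int_\beta^{\beta'}\frac{J(\zeta)}{2(\zeta+1)(\zeta+2)}\,d\zeta.
\end{equation}
By Lemma~\ref{upper}, this extends to $\beta'=\infty$.

\emph{Step 2: concentration.} Let $\varphi$ be $1$-Lipschitz. The Efron-Stein inequality \citep[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Applying it to $\varphi_N$, using \eqref{sens} and letting $N\to\infty$, we find that under the Dirichlet process
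\[
\Var(\varphi)\le\Var(v_1)\sum_k\E_\infty R_{k-1}^2=\frac\theta{2\kappa^2}\le\rho.
\]
Now apply \eqref{dom} and Lemma~\ref{upper} to the $1$-Lipschitz function $|\varphi-\E_\infty\varphi|$. This gives
\begin{equation}\label{conc}
\tilde\E|\varphi-\E_\infty\varphi|\le6\sqrt\rho+C\sigma\le C\sigma.
\end{equation}
The same bound holds for $\varphi(w^{(i)})$, since $w^{(i)}$ has the law of $w$.

\emph{Step 3: the limit of $sJ$.} Consider any sequence of triples $(\theta,\beta,s)$ along which $s\to0$ and $\sigma/s\to0$. Then $\theta,\beta\to\infty$. Substitute
\[
i=\lceil\kappa t\rceil,\qquad j=\lceil\kappa t'\rceil,\qquad x=\rho\xi,\qquad y=\rho\xi'.
\]
Since $\kappa\rho=1$, this writes $sJ(\beta)$ as the integral over $(t,t',\xi,\xi')\in(0,\infty)^4$ of
\[
\tilde\E\big[s\,\partial_i\partial_jf(v^{ij})H(x)H(y)\big],
\]
understood to be zero if $i=j$ or $x\vee y>1$. By \eqref{hess} and \eqref{major}, the integrand is dominated by the integrable function $C(1+t\vee t')^{-4}e^{-(\xi+\xi')/8}$.

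Fix $t\ne t'$, $\xi$ and $\xi'$. By \eqref{sens}, passing to $v^{ij}$ changes a $1$-Lipschitz function by at most $x+y+v_i+v_j$, whose mean is $O(\rho)$. Thus \eqref{conc} remains valid at $v^{ij}$, with a constant that depends on $\xi$ and $\xi'$. We use it three times. All quantities are evaluated at $v^{ij}$, and all random limits are in probability.
\begin{enumerate}
\item For $\varphi=T$, we get $(T-\E_\infty T)/s\to0$, and so $sh''(T)\to1$.
\item For $\varphi=\sum_{n\ge i}w_n=R_{i-1}$, we have $\E_\infty\varphi=(1-\rho)^{i-1}$. Hence $R_{i-1}$ and $R_i$ tend to $e^{-t}$, and $\kappa w_i\to\xi e^{-t}$.
\item For fixed $r>0$, the function $\varphi_r(w)=\sum_kw_ke^{-\kappa rw_k}$ is $2$-Lipschitz. By \eqref{sizebias}, $\E_\infty\varphi_r\to1/(1+r)$, so $\varphi_r(w^{(i)})\to1/(1+r)$. Since $\varphi_r$ is monotone in $r$, it follows that $\varphi_{R_i}(w^{(i)})\to1/(1+e^{-t})$.
\end{enumerate}
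The same statements hold for $j$. By \eqref{grad} and \eqref{hess}, the bounded variable $s\,\partial_i\partial_jf(v^{ij})$ tends to $\ell(t,\xi)\ell(t',\xi')$, where
\[
\ell(t,\xi)=e^{-t}\Big(e^{-\xi e^{-t}}-\frac1{1+e^{-t}}\Big).
\]
Furthermore,
\[
\E[H(x)H(y)]=(1+\tau)\big[(1-x\vee y)^\theta-(1-x)^\theta(1-y)^\theta\big]\to e^{-(\xi\vee\xi')}-e^{-\xi-\xi'}.
\]
The limit is the covariance of $\mathbf 1_{\{\mathcal E>\xi\}}$ and $\mathbf 1_{\{\mathcal E>\xi'\}}$ for a standard exponential variable $\mathcal E$. Finally,
\[
\int_0^\infty\ell(t,\xi)\,dt=\frac{1-e^{-\xi}}\xi-\log2.
\]
Dominated convergence and Fubini's theorem give
\[
sJ(\beta)\to V_*:=\Var\left(\int_0^{\mathcal E}\Big(\frac{1-e^{-\xi}}\xi-\log2\Big)d\xi\right).
\]
This is the variance of a nonconstant continuous function of $\mathcal E$, so $V_*>0$.

\emph{Step 4: conclusion.} The sequence in Step 3 was arbitrary. Hence there is a universal $\epsilon_0\in(0,1/5)$ such that $J(\beta)\ge V_*/(2s)$ whenever $s\le\epsilon_0$ and $\sigma\le\epsilon_0s$. These conditions also force $\theta\ge1$ and $\beta\ge20$.

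Under the hypotheses of the lemma, $s=\sigma/\epsilon_0$ satisfies both conditions at $\beta$. As $\sigma$ decreases with the concentration, the same $s$ satisfies them at every $\zeta\ge\beta$. By \eqref{diff},
\[
\E_\beta f-\E_{\beta'}f\ge\frac{V_*}{8s}\int_\beta^{\beta'}\frac{d\zeta}{(1+\zeta)^2}=\frac{V_*\epsilon_0}8\,\frac{\tau-\tau'}\sigma.\qedhere
\]
\end{proof}

\end{document}
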